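\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\toset}{\rightrightarrows}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}

\title{Backward Penalty Schemes for Accretive Inclusion Problems in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

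\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study backward penalty schemes for finding a zero of the sum of finitely many $m$-accretive operators, a Lipschitz continuous accretive operator and the normal cone to the zero set of a further $m$-accretive operator. Banert and Bo\c{t} proved weak ergodic convergence of such schemes in Hilbert spaces. We prove it in every uniformly convex and uniformly smooth Banach space with the Opial property, for instance in $\ell^r$, $1<r<\infty$. Under additional qualification conditions we prove it without the Opial property, for instance in $L^r$. In particular, Passty's theorem on products of resolvents extends beyond Hilbert spaces. The step size condition is expressed by the modulus of smoothness, and the resulting exponent $\min\{r,2\}$ is optimal. In Hilbert spaces, too, the hypotheses become weaker: one forward step suffices without cocoercivity, and in finite dimension no penalty operator is excluded.\vspace{1ex}

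\noindent\textbf{Key Words.} backward penalty algorithm, $m$-accretive operator, ergodic convergence, Opial property, modulus of smoothness\vspace{1ex}

\noindent\textbf{AMS subject classification.} 47H06, 47H20, 47J25, 65K15

\section{Introduction and preliminaries}
\subsection{Motivation}
The subject of this article is the inclusion problem
\[
0\in A_1x+\dots+A_mx+Dx+N_C(x),
\]
where $X$ is a uniformly convex and uniformly smooth real Banach space, $A_1,\dots,A_m,B:X\toset X$ are $m$-accretive, $D:X\to X$ is accretive and Lipschitz continuous, and $C:=\zer B\ne\emptyset$. In a Hilbert space, $m$-accretive means maximally monotone.

For Hilbert spaces and $m=1$, Banert and Bo\c{t} \cite{BB} introduced two schemes which use the resolvents of $A_1$ and $B$ separately. They proved that the weighted averages of the iterates converge weakly to a solution. Their work builds on the penalty methods of \cite{ACP,BC} and on the ergodic theorems of Lions \cite{Lions} and Passty \cite{Passty}. Recent contributions add inertia and Tikhonov terms \cite{QSP}, or obtain rates for accelerated methods which use the resolvent of a sum \cite{BCCH}. All these results are set in Hilbert spaces. In Banach spaces there are ergodic theorems for a single nonexpansive mapping \cite{Bruck79,Bruck81}, and forward-backward iterations with one resolvent per step can be treated as almost-orbits of a semigroup \cite{CP}. We are not aware of a Banach space version of the theorems of \cite{BB} for accretive operators, nor of Passty's theorem, which is the case $B=D=0$.

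The Hilbert space proofs average an inequality containing the term $\ip{w}{x_n-u}$, which is affine in the iterate $x_n$. In a Banach space this term becomes $\ip{w}{j(x_n-u)}$ with a nonlinear duality mapping $j$. Averaging then gives information only about the vectors $j(x_n-u)$. Section \ref{sec:scheme} contains the scheme and the results that can be obtained in this way.

The main result is Theorem \ref{thm:main} in Section \ref{sec:opial}. It gives weak convergence of the averages of the iterates themselves when $X$ has the Opial property, and it contains Theorems 1 and 3 of \cite{BB}. The central step is to show that weak limits of time shifts of the iterates follow asymptotically the semigroup generated by the sum of the operators. No compactness and no bound on the values of the $A_i$ is assumed there. In Section \ref{sec:qual} the Opial property is replaced by conditions on the operators and parameters. The last section illustrates the hypothesis on the penalty parameters and shows that the one on the step sizes is sharp.

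\subsection{Notation and preliminary results}
Throughout, $X$ is a uniformly convex and uniformly smooth real Banach space. We write $\ip{x}{g}$ for the value of $g\in X^*$ at $x\in X$, $\weakto$ for weak convergence, and $d_C$ for the distance to a set $C$. The derivative $j:X\to X^*$ of $\Phi:=\frac12\norm{\cdot}^2$ is the \emph{duality mapping}. It is an odd, positively homogeneous bijection with $\ip{x}{jx}=\norm{x}^2=\norm{jx}^2$. Both $j$ and $j^{-1}$ are uniformly continuous on bounded sets. The \emph{Bregman distance} and the \emph{modulus of smoothness} of $\Phi$ are
\begin{align*}
\Delta(x,y)&:=\Phi(x)-\Phi(y)-\ip{x-y}{jy}\ge\tfrac12(\norm x-\norm y)^2,\\
\rho(t)&:=\sup\{\Delta(x+h,x)\mid \norm x\le1,\ \norm h\le t\}.
\end{align*}
We have $\rho(t)\ge t^2/2$, with equality in Hilbert spaces, and $\rho(t)/t\to0$ as $t\downarrow0$. In $\ell^r$ and $L^r$, $1<r<\infty$, one has $\rho(t)=O(t^{\min\{r,2\}})$ as $t\downarrow 0$ (see \cite{XR}). For $\norm x,\norm h\le R$, $t\ge0$ and $y\in X$,
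\begin{gather}
0\le\Phi(x+th)-\Phi(x)-t\ip{h}{jx}\le R^2\rho(t),\label{eq:smooth}\\
tR\norm{jx-jy}\le\Delta(x,y)+R^2\rho(t).\label{eq:young}
\end{gather}
Here \eqref{eq:smooth} follows by homogeneity. For \eqref{eq:young}, take the supremum over $\norm h\le R$ in
\[
0\le\Delta(x-th,y)=\Delta(x,y)-t\ip{h}{jx-jy}+\Delta(x-th,x).
\]
By \cite[Theorem 2]{Xu}, for each $R>0$ there is a continuous, strictly increasing function $g_R$ with $g_R(0)=0$ such that, for $\norm x,\norm y\le R$ and $t\in[0,1]$,
\begin{equation}\label{eq:uc}
\Phi(tx+(1-t)y)\le t\Phi(x)+(1-t)\Phi(y)-t(1-t)g_R(\norm{x-y}).
\end{equation}
Letting $t\downarrow0$ gives $\Delta(x,y)\ge g_R(\norm{x-y})$.

The space $X$ has the \emph{Opial property} if $x_k\weakto x\ne y$ implies $\liminf\norm{x_k-x}<\liminf\norm{x_k-y}$. Hilbert spaces, finite-dimensional spaces and the spaces $\ell^r$ have it, while $L^r[0,1]$ does not for $r\ne2$ (see \cite{Opial}).

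An operator $M:X\toset X$ is \emph{accretive} if $\ip{w-w'}{j(u-u')}\ge0$ for all $(u,w),(u',w')\in\Graph M$. It is \emph{strongly accretive} if this quantity is at least a fixed positive multiple of $\norm{u-u'}^2$. It is \emph{$m$-accretive} if it is accretive and $\mathrm{Id}+M$ is surjective. We use the following standard facts about an $m$-accretive operator $M$ (see \cite[Chapters 3 and 4]{Barbu}).
\begin{itemize}
\item $M$ has a closed graph and no proper accretive extension. Its zero set $\zer M$ and the closure $Y$ of its domain $\Dom M$ are closed and convex.
\item The \emph{resolvents} $J_{\varepsilon M}=(\mathrm{Id}+\varepsilon M)^{-1}:X\to X$, $\varepsilon>0$, are nonexpansive, and $J_{\varepsilon M}y\to y$ as $\varepsilon\downarrow0$ for $y\in Y$.
\item $-M$ generates a semigroup of nonexpansive maps $S(t):Y\to Y$ whose common fixed points are the zeros of $M$. For $(u,w)\in\Graph M$, the curve $\xi(t)=S(t)u$ is $\norm w$-Lipschitz, every set $M\xi(t)$ contains an element of norm at most $\norm w$, and $-\xi'(t)\in M\xi(t)$ for almost every $t$.
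\end{itemize}

For $C=\zer B\neq\emptyset$ with $B$ $m$-accretive, the \emph{normal cone} is
\[
N_C(u):=\{p\in X\mid \ip{p}{j(c-u)}\le0\text{ for all }c\in C\}\qquad(u\in C),
\]
and $N_C(u):=\emptyset$ for $u\notin C$. In Hilbert spaces this is the usual notion. In general, $N_C$ is $m$-accretive, and its resolvent is the sunny nonexpansive retraction onto $C$, which is the pointwise limit of $J_{\gamma B}$ as $\gamma\to+\infty$ (see \cite{Reich80}).

For a locally integrable function $f:[0,+\infty)\to\RR$ we put
\[
\mean f:=\limsup_{T\to+\infty}\ \sup_{s\ge0}\frac1T\int_s^{s+T}f(t)\,dt .
\]
This functional is subadditive, and it vanishes when $f$ tends to $0$ at infinity. A \emph{mean cluster point} of a bounded measurable function $y:(0,+\infty)\to X$ is a weak limit of $T_k^{-1}\int_{s_k}^{s_k+T_k}y(t)\,dt$ for some $s_k\ge0$ and $T_k\to+\infty$.

\begin{lemma}[Bruck {\cite[Theorem 2.1]{Bruck81}}]\label{lem:bruck}
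Let $K\subseteq X$ be bounded, closed and convex. There is a continuous, strictly increasing, convex function $\gamma:[0,+\infty)\to[0,+\infty)$ with $\gamma(0)=0$ such that
\[
\gamma\Bigl(\Bigl\lVert T\Bigl(\sum_it_ix_i\Bigr)-\sum_it_iTx_i\Bigr\rVert\Bigr)\le\max_{i,k}\bigl(\norm{x_i-x_k}-\norm{Tx_i-Tx_k}\bigr)
\]
for all nonexpansive $T:K\to K$ and all finite convex combinations $\sum_i t_ix_i$ of points of $K$.
\end{lemma}

The next lemma adapts Bruck's averaging argument to curves which are asymptotic pseudotrajectories (in the terminology of \cite{BH}) only on average.

\begin{lemma}\label{lem:means}
Let $M$ be $m$-accretive with $\zer M\ne\emptyset$. Let $y:(0,+\infty)\to Y$ be bounded and measurable with
\begin{equation}\label{eq:pseudo}
\mean\norm{y(\cdot+h)-S(h)y(\cdot)}=0\qquad\text{for all }h>0.
\end{equation}
Then every mean cluster point $z$ of $y$ lies in $\zer M$.
\end{lemma}
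\begin{proof}
Let $K$ be the intersection of $Y$ with a closed ball which is centered at a zero of $M$ and contains the range of $y$. Fix $h>0$ and $N\in\NN$. The map $T:=S(h)$ leaves $K$ invariant. Put $y_i(t):=y(t+ih)$ and, with indices running from $0$ to $N-1$,
\[
\bar y:=\frac1N\sum_iy_i,\qquad d:=\sum_{i,k}\norm{y_i-y_k},\qquad e:=\sum_i\norm{y_{i+1}-Ty_i}.
\]
In Lemma \ref{lem:bruck} we bound the maximum by the sum of its nonnegative terms. With the triangle inequality this gives
\begin{align*}
\gamma\Bigl(\Bigl\lVert T\bar y(t)-\frac1N\sum_iTy_i(t)\Bigr\rVert\Bigr)&\le d(t)-d(t+h)+2Ne(t),\\
\Bigl\lVert \frac1N\sum_iTy_i(t)-\bar y(t)\Bigr\rVert&\le\frac{\diam K+e(t)}{N}.
\end{align*}
We have $\mean e=0$ by \eqref{eq:pseudo}, and $\mean(d-d(\cdot+h))=0$ because $d$ is bounded. Let $\delta:=(1+\diam K)/N$ and $F_\delta:=\{x\in K\mid\norm{Tx-x}\le\delta\}\neq\emptyset$. By Markov's inequality, the characteristic function of $\{t\mid\bar y(t)\notin F_\delta\}$ has mean zero. Since $y$ and $\bar y$ have the same mean cluster points, $z$ belongs to the closed convex hull of $F_\delta$. Lemma \ref{lem:bruck} now yields $\norm{Tz-z}\le\delta+\gamma^{-1}(2\delta)$. Letting $N\to+\infty$, we get $S(h)z=z$, and $h>0$ was arbitrary.
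\end{proof}

\section{A backward penalty scheme with one or two forward steps}\label{sec:scheme}
The following setting is used in Sections \ref{sec:scheme}--\ref{sec:qual}.

\begin{problem}\label{prob}
Let $A_1,\dots,A_m,B:X\toset X$ be $m$-accretive, let $D:X\to X$ be accretive and $L$-Lipschitz continuous, and let $C:=\zer B\ne\emptyset$. Find a zero of
\[
M:=A_1+\dots+A_m+D+N_C .
\]
\end{problem}

\begin{algorithm}\label{alg}
Fix $\theta\in[0,1]$, positive sequences $(\lambda_n)_{n\in\NN}$ and $(\beta_n)_{n\in\NN}$, and $x_0\in X$. For $n\ge1$ compute
\begin{align*}
y_{n,0}&=x_{n-1}-\lambda_nDx_{n-1},\\
y_{n,i}&=J_{\lambda_nA_i}y_{n,i-1},\qquad i=1,\dots,m,\\
y_{n,m+1}&=y_{n,m}+\theta\lambda_n(Dx_{n-1}-Dy_{n,m}),\\
x_n&=J_{\lambda_n\beta_nB}\,y_{n,m+1}.
\end{align*}
\end{algorithm}

We denote by $T_n$ the map $x_{n-1}\mapsto x_n$ and set
\[
a_{n,i}:=\frac{y_{n,i-1}-y_{n,i}}{\lambda_n}\in A_iy_{n,i},\qquad b_n:=\frac{y_{n,m+1}-x_n}{\lambda_n\beta_n}\in Bx_n .
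\]
Further, let $\tau_0:=0$, $\tau_n:=\lambda_1+\dots+\lambda_n$, and
\begin{equation}\label{eq:avg}
x(t):=x_n\quad\text{for }t\in(\tau_{n-1},\tau_n],\qquad z_n:=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_k=\frac1{\tau_n}\int_0^{\tau_n}x(t)\,dt .
\end{equation}

\begin{remark}
For a Hilbert space and $m=1$, the choice $\theta=0$ gives Algorithm 1 of \cite{BB}. The choice $\theta=1$ gives Algorithm 2 of \cite{BB}, with the index of $x_n$ shifted by one. By Lemma \ref{lem:fejer}(i) below, this shift does not affect the limit of the averages. For $B=D=0$ we obtain the iteration of \cite{Passty}.
\end{remark}

We begin with a Banach space counterpart of the basic inequalities of \cite{BB}.

\begin{lemma}\label{lem:basic}
There is a constant $c$, depending only on $m$ and $L$, such that the following holds whenever $\lambda_n\le1$.

(i) Let $w=v_1+\dots+v_m+Du+p$ with $v_i\in A_iu$ and $p\in N_C(u)$, and let $\kappa$ bound the norms of these summands. For arbitrary $x_{n-1}\in X$, let $\eta_0,\dots,\eta_{m+3}$ be the vectors
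\[
x_{n-1}-u,\quad y_{n,0}-u,\quad\dots,\quad y_{n,m+1}-u,\quad x_n-u,
\]
and let $\Delta_l:=\Delta(\eta_{l-1},\eta_l)$. Then $\norm{x_n-u}\le c(\kappa+\norm{x_{n-1}-u})$ and
\begin{multline}\label{eq:basic}
\Phi(x_n-u)-\Phi(x_{n-1}-u)+\lambda_n\ip{w}{j(x_n-u)}+\frac14\sum_{l=1}^{m+3}\Delta_l\\
+\lambda_n\sum_{i=1}^m\ip{a_{n,i}-v_i}{j(y_{n,i}-u)}\le c(\kappa+\norm{x_{n-1}-u})^2\rho(\lambda_n)+E_n,
\end{multline}
where $E_n:=\lambda_n\ip{p-\beta_nb_n}{j(x_n-u)}-\frac12\Delta_{m+3}$. All terms of the two sums are nonnegative.

(ii) $T_n$ is $(1+c\rho(\lambda_n))$-Lipschitz continuous.
\end{lemma}
\begin{proof}
(i) Write $\lambda=\lambda_n$, $d=Dx_{n-1}$ and $d'=Dy_{n,m}$. We have $\norm d\le\kappa+L\norm{\eta_0}$ and $\norm{d'}\le\kappa+L\norm{\eta_{m+1}}$. Since $u=J_{\lambda A_i}(u+\lambda v_i)=J_{\lambda\beta_nB}u$, we also have $\norm{\eta_{i+1}}\le\norm{\eta_i}+\kappa$ for $i=1,\dots,m$ and $\norm{\eta_{m+3}}\le\norm{\eta_{m+2}}$. Hence all the vectors $\eta_l,d,d',Du,v_i,p$ have norm at most $R:=c_0(\kappa+\norm{\eta_0})$, where $c_0$ depends only on $m$ and $L$.

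Adding the identities $\Phi(\eta_l)-\Phi(\eta_{l-1})+\Delta_l+\ip{\eta_{l-1}-\eta_l}{j\eta_l}=0$ gives
\begin{multline}\label{eq:identity}
\Phi(\eta_{m+3})-\Phi(\eta_0)+\sum_l\Delta_l-\tfrac12\Delta_{m+3}+\lambda\sum_i\ip{a_{n,i}-v_i}{j\eta_{i+1}}+\lambda P=E_n,\\
P:=\ip{d}{j\eta_1}+\sum_i\ip{v_i}{j\eta_{i+1}}+\theta\ip{d'-d}{j\eta_{m+2}}+\ip{p}{j\eta_{m+3}}.
\end{multline}
As $D$ is accretive,
\[
P\ge P+(1-\theta)\ip{Du-d}{j\eta_0}+\theta\ip{Du-d'}{j\eta_{m+1}}.
\]
The right-hand side is a sum of terms $\ip{h}{j\eta_l}$. The vectors $h$ add up to $w$, and their norms add up to at most $(m+6)R$. We replace each $j\eta_l$ by $j\eta_{m+3}$ and apply \eqref{eq:young} with $R':=4(m+6)R$ in place of $R$:
\begin{align*}
\lambda P&\ge\lambda\ip{w}{j\eta_{m+3}}-\frac14\sum_l\lambda R'\norm{j\eta_{l-1}-j\eta_l}\\
&\ge\lambda\ip{w}{j\eta_{m+3}}-\frac14\sum_l\Delta_l-\frac{m+3}4R'^2\rho(\lambda).
\end{align*}
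Inserting this into \eqref{eq:identity} proves \eqref{eq:basic}.

(ii) Perform the $n$-th step from two starting points. Let $\eta_l,d,d',a_{n,i},b_n$ now denote the differences of the corresponding quantities in the two runs, and replace $Du,v_i,p,w,\kappa$ by $0$. The computation in (i) remains valid. By accretivity, $\ip{a_{n,i}}{j\eta_{i+1}}\ge0$ and $E_n\le0$. Thus $\norm{\eta_{m+3}}^2\le(1+2c\rho(\lambda))\norm{\eta_0}^2$.
\end{proof}

To control $E_n$, we define for $(u,p)\in\Graph N_C$
\[
\Gamma_n(u,p):=\sup_{(y,b)\in\Graph B}\frac{\lambda_n\ip{p-\beta_nb}{j(y-u)}-\frac12\Delta(y+\lambda_n\beta_nb-u,\,y-u)}{1+\norm{y-u}^2}.
\]
The choice $(y,b)=(u,0)$ shows that $\Gamma_n(u,p)\ge0$, and clearly $E_n\le\Gamma_n(u,p)(1+\norm{x_n-u}^2)$. Our hypotheses are:
\begin{equation}\label{H}
\left.\begin{minipage}{11.8cm}
\begin{enumerate}
\item[(i)] $M$ is $m$-accretive and $\zer M\ne\emptyset$;
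\item[(ii)] $\sum_{n\in\NN}\Gamma_n(u,p)<+\infty$ for every $(u,p)\in\Graph N_C$;
\item[(iii)] $\sum_{n\in\NN}\lambda_n=+\infty$ and $\sum_{n\in\NN}\rho(\lambda_n)<+\infty$.
\end{enumerate}
\end{minipage}\right\}\tag{H}
\end{equation}

\begin{remark}\label{rem:hyp}
(a) Let $X$ be a Hilbert space and $m=1$. Then the hypotheses (H\textsubscript{fitz}) of \cite{BB} imply \eqref{H}. Indeed, adding $D$ to the maximally monotone operator $A_1+N_C$ preserves maximality, and (iii) says that $(\lambda_n)\in\ell^2\setminus\ell^1$. Moreover, with the Fitzpatrick function $\varphi_B$ and the support function $\sigma_C$,
\[
\Gamma_n(u,p)\le\lambda_n\sup_{(y,b)\in\Graph B}\ip{p-\beta_nb}{y-u}=\lambda_n\beta_n\Bigl(\varphi_B\Bigl(u,\frac p{\beta_n}\Bigr)-\sigma_C\Bigl(\frac p{\beta_n}\Bigr)\Bigr),
\]
and \cite{BB} assumes that even the supremum of the right-hand side over $u\in C$ is summable. Section \ref{sec:ex} shows that (ii) is strictly weaker.

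(b) If $B=N_C$, and in particular if $B=0$, then $\Gamma_n=0$ and (ii) holds automatically.
\end{remark}

\begin{lemma}\label{lem:fejer}
Assume \eqref{H}. Then $\lambda_n\to0$ and the following statements hold.

(i) The sequence $(\norm{x_n-u})$ converges for every $u\in\zer M$. The diameter of the set $\{x_{n-1},y_{n,0},\dots,y_{n,m+1},x_n\}$ tends to $0$.

(ii) For every $(u,w)\in\Graph M$ there is a nonnegative summable sequence $(\varepsilon_n)$ with
\begin{equation}\label{eq:star}
\Phi(x_n-u)-\Phi(x_{n-1}-u)+\lambda_n\ip{w}{j(x_n-u)}\le\varepsilon_n\qquad\text{for all }n\in\NN .
\end{equation}

(iii) At most one mean cluster point of $x(\cdot)$ lies in $\zer M$.
\end{lemma}
\begin{proof}
Since $\rho(t)\ge t^2/2$, we have $\lambda_n\to0$, so Lemma \ref{lem:basic} applies for all large $n$.

(i) Let $u\in\zer M$ and take $w=0$ in Lemma \ref{lem:basic}. We obtain a nonnegative summable sequence $(\alpha_n)$ such that, for all large $n$ and all $x\in X$,
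\begin{equation}\label{eq:growth}
1+\norm{T_nx-u}^2\le(1+\alpha_n)(1+\norm{x-u}^2).
\end{equation}
Hence $(\norm{x_n-u})$ converges. Summing \eqref{eq:basic} then shows that each $\Delta_l$ tends to $0$ as $n\to+\infty$. The $\eta_l$ are bounded, so $\eta_{l-1}-\eta_l\to0$ by \eqref{eq:uc}.

(ii) This follows from \eqref{eq:basic}, because $(x_n)$ is bounded.

(iii) We adapt an argument of Bruck \cite{Bruck79} and Reich \cite{Reich79}. Let $u,u'\in\zer M$ and $U_{k,n}:=T_n\circ\dots\circ T_{k+1}$. In this part, $o(1)$ refers to $k\to+\infty$, uniformly in $n>k$. By Lemma \ref{lem:basic}(ii), $U_{k,n}$ is $(1+o(1))$-Lipschitz. By \eqref{eq:growth}, it moves $u$ and $u'$ by $o(1)$.

Fix $t\in(0,1)$ and set
\[
\xi_n:=u+t(x_n-u),\qquad\zeta:=U_{k,n}\xi_k,\qquad a:=\frac{\zeta-u}t,\qquad b:=\frac{x_n-\zeta}{1-t}.
\]
With $\ell:=\lim\norm{x_n-u}$ we have $\norm a,\norm b\le\ell+o(1)$, while $ta+(1-t)b=x_n-u$ has norm $\ell+o(1)$. By \eqref{eq:uc}, $\zeta-\xi_n=t(1-t)(a-b)=o(1)$. Therefore
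\[
\norm{\xi_n-u'}\le\norm{U_{k,n}\xi_k-U_{k,n}u'}+o(1)\le\norm{\xi_k-u'}+o(1),
\]
so $\Phi(u-u'+t(x_n-u))$ converges as $n\to+\infty$. By \eqref{eq:smooth}, the upper and lower limits of $\ip{x_n}{j(u-u')}$ differ by at most $R^2\rho(t)/t$, with $R$ independent of $t$. Thus $\ip{x_n}{j(u-u')}$ converges. If $u$ and $u'$ are both mean cluster points, the limit equals both $\ip{u}{j(u-u')}$ and $\ip{u'}{j(u-u')}$, whence $u=u'$.
\end{proof}

Without further assumptions we obtain an ergodic statement in the dual space. Its proof uses an averaged form of Edelstein's asymptotic center \cite{Edelstein}.

\begin{theorem}\label{thm:dual}
Let $(x_n)$ be generated by Algorithm \ref{alg} and assume \eqref{H}. Then there is $\bar x\in\zer M$ with $\tau_n^{-1}\sum_{k=1}^n\lambda_kj(x_k-\bar x)\weakto0$ in $X^*$.
\end{theorem}
\begin{proof}
Let $\mathcal U$ be a free ultrafilter on $\NN$. Taking the second limit in the weak topology, put
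\[
F(y):=\lim_{\mathcal U}\frac1{\tau_n}\sum_{k=1}^n\lambda_k\Phi(x_k-y),\qquad G(y):=\lim_{\mathcal U}\frac1{\tau_n}\sum_{k=1}^n\lambda_kj(x_k-y).
\]
The function $F$ is continuous, coercive and, by \eqref{eq:uc}, strictly convex. Its unique minimizer $\bar x$ satisfies $G(\bar x)=0$ by \eqref{eq:smooth}. Let $u:=J_M\bar x$ and $w:=\bar x-u\in Mu$. Averaging \eqref{eq:star} gives $\ip{w}{G(u)}\le0$, so by convexity $F(\bar x)\ge F(u)-\ip{w}{G(u)}\ge F(u)$. Hence $\bar x=u$ and $\bar x\in\zer M$. By Lemma \ref{lem:fejer}(i), the restriction of $F$ to $\zer M$ does not depend on $\mathcal U$, so neither does $\bar x$. Since $G(\bar x)=0$ for every $\mathcal U$, the assertion follows.
\end{proof}

The strong convergence results of \cite{BB} carry over directly.

\begin{theorem}\label{thm:strong}
Assume \eqref{H} and let one of the operators $A_i$ be strongly accretive. Then $(x_n)$ converges in norm to the unique zero of $M$.
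\end{theorem}
\begin{proof}
Let $u\in\zer M$. Summing \eqref{eq:basic} with $w=0$ gives $\sum_n\lambda_n\norm{y_{n,i}-u}^2<+\infty$, so $\liminf\norm{y_{n,i}-u}=0$. Lemma \ref{lem:fejer}(i) now implies $x_n\to u$.
\end{proof}

\section{Ergodic convergence in spaces with the Opial property}\label{sec:opial}
In a Hilbert space, Theorem \ref{thm:dual} says that $z_n\weakto\bar x$. In other spaces we have to study the shifts $x(s+\cdot)$ as $s\to+\infty$. We have no bound on the difference quotients $(x_n-x_{n-1})/\lambda_n$, so these shifts might oscillate faster and faster. Inequality \eqref{eq:star} excludes this in the directions of $\Dom M$. The next lemma allows us to exclude it in all remaining directions.

\begin{lemma}\label{lem:lines}
Let $M$ be any $m$-accretive operator, $Y=\overline{\Dom M}$, and
\[
V:=\{e\in X\mid\ip{e}{j(u-u')}=0\text{ for all }u,u'\in\Dom M\}.
\]
Then $Mu+V=Mu$ for all $u\in\Dom M$, and $\operatorname{span}(Y-Y)+V$ is dense in $X$.
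\end{lemma}
\begin{proof}
The operator $u\mapsto Mu+V$ is an accretive extension of $M$, so it equals $M$. Suppose that the density fails. Then there are $g\in X^*$ vanishing on $Y-Y$ and on $V$, and $h\in X$ with $\ip hg=1$.

Let $F\subseteq\Dom M$ be finite and nonempty, with barycenter $y\in Y$. Choose $\varepsilon_k\in(0,k^{-2}]$ with $\norm{J_{\varepsilon_kM}y-y}\le1/k$, and put
\[
u_k:=J_{\varepsilon_kM}(y+h/k),\qquad e_k:=h+k(y-u_k)\in k\varepsilon_kMu_k .
\]
Then $\norm{u_k-y}\le(\norm h+1)/k$, $\norm{e_k}\le2\norm h+1$ and $\ip{e_k}g=1$. For $(u,w)\in\Graph M$, accretivity gives $\ip{e_k-k\varepsilon_kw}{j(u_k-u)}\ge0$. A weak cluster point $e$ of $(e_k)$ therefore satisfies $\ip{e}{j(y-u)}\ge0$ for all $u\in\Dom M$, and by continuity for all $u\in Y$. For $u,u'\in F$, both points $y\pm(u-u')/|F|$ lie in the convex hull of $F$, hence in $Y$. Consequently $\ip{e}{j(u-u')}=0$.

We have shown that the weakly compact sets
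\[
\{e\in X\mid\norm e\le2\norm h+1,\ \ip eg=1,\ \ip{e}{j(u-u')}=0\text{ for all }u,u'\in F\}
\]
are nonempty. They decrease as $F$ grows, so they have a common element $e$. Then $e\in V$ and $\ip eg=1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:shifts}
Let $X$ be separable with the Opial property, and let $M$ be any $m$-accretive operator with $\zer M\ne\emptyset$. Let $\lambda_n\to0$ and $\tau_n\to+\infty$, and let $(x_n)$ be a bounded sequence with the property in Lemma \ref{lem:fejer}(ii). Then every sequence $s_k\to+\infty$ has a subsequence along which $x(s_k+t)\weakto y(t)$ for almost every $t>0$, where $y$ is bounded and measurable, takes values in $Y$, and satisfies \eqref{eq:pseudo}.
\end{lemma}
\begin{proof}
Write $x^k(t):=x(s_k+t)$; subsequences are not relabeled. For $(u,w)\in\Graph M$ and $0<s<t$, summation of \eqref{eq:star} gives
\begin{equation}\label{eq:int}
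\limsup_{k\to+\infty}\Bigl(\Phi(x^k(t)-u)-\Phi(x^k(s)-u)+\int_s^t\ip{w}{j(x^k(\sigma)-u)}\,d\sigma\Bigr)\le0.
\end{equation}
The incomplete steps at the two ends of the interval are negligible because $\lambda_n\to0$.

\emph{Step 1: limits of the distances.} Let $U$ be a countable dense subset of $\Dom M$. Along a subsequence, $\Phi(x^k(t)-u)$ converges to some $F_u(t)$ for all $u\in U$ and all rational $t>0$. By \eqref{eq:int}, $F_u(t)-K_ut$ is nonincreasing for some constant $K_u$. Let $I$ be the set of those $t>0$ at which, for every $u\in U$, the two one-sided limits of $F_u$ agree. Its complement is countable. For $t\in I$, we use \eqref{eq:int} to compare $t$ with rational times on both sides. This shows that
\[
f_t(u):=\lim_{k\to+\infty}\Phi(x^k(t)-u)
\]
exists and equals the common one-sided limit. In particular, $t\mapsto f_t(u)$ is continuous on $I$. Both facts extend to all $u\in Y$, since $\Phi$ is Lipschitz on bounded sets.

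\emph{Step 2: limits of the duality mappings.} Let $e\in V$, $(u,w)\in\Graph M$ and $K>0$. By Lemma \ref{lem:lines}, \eqref{eq:star} applies to both pairs $(u,w\pm Ke)$, with summable errors $\varepsilon_n^\pm$. Hence
\[
K\lambda_n|\ip{e}{j(x_n-u)}|\le\Phi(x_{n-1}-u)-\Phi(x_n-u)+\lambda_n\norm w\norm{x_n-u}+\varepsilon_n^++\varepsilon_n^- .
\]
Summing, we find for each $T>0$ that $K\limsup_k\int_0^T|\ip{e}{j(x^k(t)-u)}|\,dt$ is bounded independently of $K$. So these integrals tend to $0$. We apply this to $u\in U$ and to a countable dense set of vectors $e$, pass to a further subsequence, and remove a null set from $I$. By the uniform continuity of $j$ on bounded sets, we arrive at
\begin{equation}\label{eq:vert}
\ip{e}{j(x^k(t)-u)}\to0\qquad\text{for all }t\in I,\ e\in V,\ u\in Y.
\end{equation}
Next, let $u,u'\in Y$ and $\delta\in(0,1]$. By \eqref{eq:smooth}, $\ip{u'-u}{j(x^k(t)-u)}$ differs from
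\[
\delta^{-1}\bigl(\Phi(x^k(t)-u)-\Phi(x^k(t)-u-\delta(u'-u))\bigr)
\]
by at most $R^2\rho(\delta)/\delta$, with $R$ independent of $k$, $t$ and $\delta$. By Step 1 it therefore converges for $t\in I$, and its limit is continuous on $I$. Together with \eqref{eq:vert} and the density in Lemma \ref{lem:lines}, this yields weak limits
\[
j(x^k(t)-u)\weakto G_t(u)\qquad(t\in I,\ u\in Y),
\]
and $t\mapsto G_t(u)$ is weakly continuous on $I$. By dominated convergence, \eqref{eq:int} becomes
\begin{equation}\label{eq:limit}
f_t(u)-f_s(u)+\int_s^t\ip{w}{G_\sigma(u)}\,d\sigma\le0\qquad\text{for }s<t\text{ in }I,\ (u,w)\in\Graph M.
\end{equation}

\emph{Step 3: comparison with the semigroup.} Following the idea of B\'enilan's uniqueness proof \cite{Benilan}, we show that
\begin{equation}\label{eq:flow}
f_t(S(t-s)u)\le f_s(u)\qquad\text{for }s<t\text{ in }I,\ u\in Y.
\end{equation}
By continuity we may assume that $u\in\Dom M$. Put $\xi(\sigma):=S(\sigma-s)u$ and $\psi(\sigma):=f_\sigma(\xi(\sigma))$ for $\sigma\in I\cap[s,t]$. For $\sigma<\sigma'$ in this set,
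\[
\psi(\sigma')-\psi(\sigma)=\bigl[f_{\sigma'}(\xi(\sigma'))-f_{\sigma'}(\xi(\sigma))\bigr]+\bigl[f_{\sigma'}(\xi(\sigma))-f_\sigma(\xi(\sigma))\bigr].
\]
Each bracket is at most a constant times $\sigma'-\sigma$. For the first this holds because $\xi$ is Lipschitz. For the second it follows from \eqref{eq:limit}, since the sets $M\xi(\sigma)$ contain uniformly bounded elements. Thus $\psi$ extends to $[s,t]$ as the sum of a linear and a nonincreasing function, and so $\psi(t)-\psi(s)\le\int_s^t\psi'$.

For almost every $\sigma\in I\cap[s,t]$, the derivative $\psi'(\sigma)$ exists and $w:=-\xi'(\sigma)\in M\xi(\sigma)$. Divide the brackets by $\sigma'-\sigma$ and let $\sigma'\downarrow\sigma$ in $I$. By \eqref{eq:smooth} and the weak continuity of $G$ in time, the first quotient tends to $\ip{w}{G_\sigma(\xi(\sigma))}$. By \eqref{eq:limit}, the upper limit of the second is at most $-\ip{w}{G_\sigma(\xi(\sigma))}$. Hence $\psi'(\sigma)\le0$, which proves \eqref{eq:flow}.

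\emph{Step 4: the curve $y$.} For $t\in I$, the function $f_t$ is continuous and coercive on $Y$ and inherits \eqref{eq:uc}. It has a unique minimizer $y(t)\in Y$, bounded uniformly in $t$. Put $\mu(t):=f_t(y(t))\ge0$. If $t,t+h\in I$, then \eqref{eq:uc}, the minimality of $y(t+h)$ and \eqref{eq:flow} give, for a fixed large $R$,
\[
g_R(\norm{S(h)y(t)-y(t+h)})\le f_{t+h}(S(h)y(t))-\mu(t+h)\le\mu(t)-\mu(t+h).
\]
So $\mu$ is nonincreasing and has a limit at infinity. Therefore
\begin{equation}\label{eq:apt}
\norm{S(h)y(t)-y(t+h)}\to0\qquad\text{as }t\to+\infty\text{ with }t,t+h\in I.
\end{equation}

\emph{Step 5: the constraint $y(t)\in Y$ is inactive.} Let $t\in I$ be a continuity point of $\mu$; this excludes only countably many points. Write $y=y(t)$. We claim that $G_t(y)=0$. Let $h\in X$, $\delta\in(0,1]$ and $\varepsilon>0$, and put $u:=J_{\varepsilon M}(y+\delta h)$. Then $y+\delta h=u+\varepsilon w$ with $w\in Mu$. For $x=x^k(\sigma)$, convexity and \eqref{eq:smooth} give
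\[
\Phi(x-u)-\varepsilon\ip{w}{j(x-u)}\le\Phi(x-y-\delta h)\le\Phi(x-y)-\delta\ip{h}{j(x-y)}+R^2\rho(\delta),
\]
with $R$ independent of $k,\sigma,\delta,\varepsilon$. We let $k\to+\infty$, use $f_\sigma(u)\ge\mu(\sigma)$, and integrate over $(t,t')$, where $t<t'\in I$. By \eqref{eq:limit},
\[
\delta\int_t^{t'}\ip{h}{G_\sigma(y)}\,d\sigma\le\int_t^{t'}(f_\sigma(y)-\mu(\sigma))\,d\sigma+\varepsilon f_t(u)+(t'-t)R^2\rho(\delta).
\]
Since $J_{\varepsilon M}$ fixes the zeros of $M$, the point $u$ stays bounded as $\varepsilon\downarrow0$, so $\varepsilon f_t(u)\to0$. After this limit we divide by $t'-t$ and let $t'\downarrow t$. As $f_t(y)=\mu(t)$, we obtain $\delta\ip{h}{G_t(y)}\le R^2\rho(\delta)$. Letting $\delta\downarrow0$ gives $\ip{h}{G_t(y)}\le0$ for every $h$, which proves the claim.

\emph{Step 6: identification of the weak limit.} For $t$ as in Step 5 and any $y'\in X$, convexity and $j(x^k(t)-y(t))\weakto0$ yield
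\[
\liminf_{k\to+\infty}\Phi(x^k(t)-y')\ge\lim_{k\to+\infty}\Phi(x^k(t)-y(t)).
\]
By the Opial property, no subsequence of $(x^k(t))$ can converge weakly to a point $y'\ne y(t)$. Hence $x^k(t)\weakto y(t)$. By Pettis' theorem $y$ is measurable, and \eqref{eq:apt} implies \eqref{eq:pseudo}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $X$ be uniformly convex and uniformly smooth with the Opial property. Let $(x_n)$ be generated by Algorithm \ref{alg} and assume \eqref{H}. Then the sequence $(z_n)$ in \eqref{eq:avg} converges weakly to a solution $z$ of Problem \ref{prob}. More generally,
\begin{equation}\label{eq:almost}
\frac1T\int_s^{s+T}x(t)\,dt\weakto z\qquad\text{as }T\to+\infty,\text{ uniformly in }s\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
By reflexivity and Lemma \ref{lem:fejer}(iii), it suffices to show that every mean cluster point $z$ of $x(\cdot)$ lies in $\zer M$.

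For this we use only that $M$ is $m$-accretive with a zero, that $(x_n)$ is bounded, and that \eqref{eq:star} holds. We may therefore assume that $X$ is separable. Indeed, let $X_0$ be the smallest closed subspace which contains all $x_n$ and a given zero of $M$ and is invariant under $J_M$. It is separable and inherits the three geometric properties of $X$. The operator with graph $\Graph M\cap(X_0\times X_0)$ is $m$-accretive in $X_0$ and satisfies \eqref{eq:star}, and its zeros are zeros of $M$.

Suppose that $z\notin\zer M$. Choose $g\in X^*$ and $\alpha\in\RR$ with
\[
\sup\{\ip ug\mid u\in\zer M\}<\alpha<\ip zg,
\]
and put $\chi(t):=\ip{x(t)}g-\alpha$. We claim that for every $k\in\NN$ there is $s_k\ge k$ with
\[
\int_{s_k}^{s_k+T}\chi(t)\,dt\ge0\qquad\text{for all }T\in[1,k].
\]
Otherwise, for some $k$, every $s\ge k$ is the left endpoint of an interval of length between $1$ and $k$ on which $\chi$ has negative integral. Concatenating such intervals shows that the integral of $\chi$ over any bounded interval is at most $2k\sup|\chi|$. This contradicts $\ip zg>\alpha$.

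Apply Lemma \ref{lem:shifts} to $(s_k)$. By dominated convergence, the limit $y$ satisfies $T^{-1}\int_0^T\ip{y(t)}g\,dt\ge\alpha$ for all $T\ge1$. So $y$ has a mean cluster point $z'$ with $\ip{z'}g\ge\alpha$. But $z'\in\zer M$ by Lemma \ref{lem:means}, which contradicts the choice of $\alpha$.
\end{proof}

\begin{remark}
(a) For $B=D=0$ we obtain Passty's theorem in these spaces. If $A_1+\dots+A_m$ is $m$-accretive and has a zero, and \eqref{H}(iii) holds, then the weighted averages of $x_n=J_{\lambda_nA_m}\cdots J_{\lambda_nA_1}x_{n-1}$ converge weakly to a zero of the sum.

(b) By Remark \ref{rem:hyp}(a), Theorem \ref{thm:main} contains Theorems 1 and 3 of \cite{BB}. It also shows that Algorithm 1 of \cite{BB} converges when $D$ is only monotone and Lipschitz continuous. Neither a second forward step nor a Tikhonov term as in \cite{QSP} is needed. In particular, that algorithm applies to the product space inclusion of \cite[Section 4]{BB}.
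\end{remark}

\section{Ergodic convergence under a qualification condition}\label{sec:qual}
We now drop the Opial property, so that the spaces $L^r$ are included. We call $B$ \emph{regular} if $d_C(y_k)\to0$ whenever $(y_k)$ is bounded, $b_k\in By_k$ and $b_k\to0$. The operators $N_C$ and $0$ are regular. In finite dimension every $m$-accretive operator with a zero is regular, because its graph is closed. We add the following hypotheses:
\begin{equation}\label{Q}
\left.\begin{minipage}{11.8cm}
\begin{enumerate}
\item[(i)] some $u_0\in C$ is an interior point of $\Dom A_i$ for all $i=1,\dots,m$;
\item[(ii)] $B$ is regular and $\inf_{n\in\NN}\lambda_n\beta_n>0$.
\end{enumerate}
\end{minipage}\right\}\tag{Q}
\end{equation}

\begin{theorem}\label{thm:qual}
Let $X$ be uniformly convex and uniformly smooth. Let $(x_n)$ be generated by Algorithm \ref{alg} and assume \eqref{H} and \eqref{Q}. Then $(z_n)$ converges weakly to a solution $z$ of Problem \ref{prob}, and \eqref{eq:almost} holds.
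\end{theorem}
\begin{proof}
By Lemma \ref{lem:fejer}(i) and \eqref{Q}(ii) we have $b_n\to0$. Hence there are $c_n\in C$ with $x_n-c_n\to0$.

\emph{Step 1: bounds on the operators.} In a space with uniformly convex dual, an accretive operator is locally bounded at the interior points of its domain \cite{FHK}. So all $A_i$ are defined and bounded on a ball $W$ around $u_0$. Fix $R>0$. Since $j^{-1}$ is uniformly continuous on bounded sets, there is $\delta>0$ such that, whenever $\norm y\le R$ and $g\in X^*$ with $\norm g\le\delta$, we have $j(y-u_0)-g=j(y-u')$ for some $u'\in W$. Accretivity gives $\ip{a}{j(y-u_0)-g}\ge-K$ for $a\in A_iy$, with a constant $K=K(R)$. Taking the supremum over $g$, we get
\begin{equation}\label{eq:interior}
\delta\norm a\le\ip{a}{j(y-u_0)}+K\qquad\text{for }(y,a)\in\Graph A_i,\ \norm y\le R .
\end{equation}

Let $(u,w)$ range over a bounded subset of $\Graph M$, with $w=\sum_iv_i+Du+p$ as in Lemma \ref{lem:basic}. Since $\ip{p}{j(u-u_0)}\ge0$, \eqref{eq:interior} gives $\delta\sum_i\norm{v_i}\le\ip{w-Du}{j(u-u_0)}+mK$. Hence the $v_i$ and $p$ are bounded. Moreover,
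\[
E_n\le\lambda_n\ip{p}{j(x_n-u)}\le\lambda_n\norm p\,\norm{j(x_n-u)-j(c_n-u)}.
\]
By \eqref{eq:basic}, there is thus a sequence $\omega_n\to0$, depending only on the bounded subset, with
\begin{equation}\label{eq:uniform}
\Phi(x_n-u)-\Phi(x_{n-1}-u)+\lambda_n\ip{w}{j(x_n-u)}\le\lambda_n\omega_n .
\end{equation}

Next, apply \eqref{eq:basic} with $u=u_0$, $p=0$ and fixed $v_i\in A_iu_0$. Then $E_n\le0$. Summing over consecutive indices and using \eqref{eq:interior}, we obtain
\begin{equation}\label{eq:meana}
\mean a<+\infty,\qquad\text{where }a(t):=\sum_i\norm{a_{n,i}}\text{ for }t\in(\tau_{n-1},\tau_n].
\end{equation}

\emph{Step 2: approximation from $\Dom M$.} Fix $\varepsilon>0$ and put $u_n:=J_{\varepsilon M}x_n$ and $w_n:=(x_n-u_n)/\varepsilon\in Mu_n$. The sequence $(u_n)$ is bounded independently of $\varepsilon$. By Step 1, $w_n=\sum_iv_{n,i}+Du_n+p_n$ with summands bounded in $n$. As $y_{n,i}-x_n\to0$ and $c_n-x_n\to0$,
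\begin{align*}
\varepsilon^{-1}\norm{x_n-u_n}^2
&=\sum_i\ip{v_{n,i}}{j(y_{n,i}-u_n)}+\ip{Du_n}{j(x_n-u_n)}+\ip{p_n}{j(c_n-u_n)}+o(1)\\
&\le\sum_i\ip{a_{n,i}}{j(y_{n,i}-u_n)}+\ip{Du_n}{j(x_n-u_n)}+o(1).
\end{align*}
Let $r_\varepsilon(t):=\norm{x(t)-J_{\varepsilon M}x(t)}$. By \eqref{eq:meana} and the Cauchy--Schwarz inequality, $\mean r_\varepsilon\le K'\sqrt\varepsilon$, with $K'$ independent of $\varepsilon$.

\emph{Step 3: comparison with the semigroup.} Keep $\varepsilon$ fixed and let $h>0$. For $t>0$, define $k$ and $l$ by $t\in(\tau_{k-1},\tau_k]$ and $t+h\in(\tau_{l-1},\tau_l]$, and put $\xi(\sigma):=S(\sigma-\tau_k)u_k$. For almost every $\sigma$, the pair $(\xi(\sigma),-\xi'(\sigma))$ lies in a bounded subset of $\Graph M$ which does not depend on $t$. On $[\tau_{n-1},\tau_n]$, $n>k$, define
\[
\Theta(\sigma):=\frac{\sigma-\tau_{n-1}}{\lambda_n}\Phi(x_n-\xi(\sigma))+\frac{\tau_n-\sigma}{\lambda_n}\Phi(x_{n-1}-\xi(\sigma)).
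\]
The function $\Theta$ is locally Lipschitz, and \eqref{eq:uniform} gives almost everywhere
\[
\Theta'(\sigma)\le\omega_n+\norm{\xi'(\sigma)}\,\norm{j(x_n-\xi(\sigma))-j(x_{n-1}-\xi(\sigma))}.
\]
The right-hand side tends to $0$ uniformly as $t\to+\infty$, because $x_n-x_{n-1}\to0$. Integrating over $[\tau_k,\tau_l]$ and using $\tau_l-\tau_k\to h$, we find
\[
\norm{x(t+h)-S(h)J_{\varepsilon M}x(t)}\le r_\varepsilon(t)+o(1)\qquad(t\to+\infty).
\]
Let $y(t)$ be the point of $Y$ nearest to $x(t)$. Then $\norm{x(t)-y(t)}\le r_\varepsilon(t)$, and so
\[
\norm{y(t+h)-S(h)y(t)}\le r_\varepsilon(t+h)+3r_\varepsilon(t)+o(1).
\]
Taking means and letting $\varepsilon\downarrow0$ shows that $\mean\norm{x(\cdot)-y(\cdot)}=0$ and that $y$ satisfies \eqref{eq:pseudo}. By Lemma \ref{lem:means}, all mean cluster points of $x(\cdot)$ lie in $\zer M$. Lemma \ref{lem:fejer}(iii) completes the proof.
\end{proof}

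\begin{remark}
We do not know whether \eqref{Q} can be omitted in spaces without the Opial property. Theorems \ref{thm:dual} and \ref{thm:strong} need neither assumption.
\end{remark}

\section{Examples}\label{sec:ex}
The first two examples concern condition (ii) in \eqref{H}.

\begin{example}
Let $B$ be regular, for instance arbitrary in finite dimension, and let $(\lambda_n)$ be given. Then there are numbers $\bar\beta_n$, independent of the $A_i$, of $D$ and of $x_0$, such that \eqref{H}(ii) and \eqref{Q}(ii) hold whenever $\beta_n\ge\bar\beta_n$ for all $n$.

It suffices to show, for each fixed $n$, that if $\beta_n$ is large enough, then $\Gamma_n(u,p)\le2^{-n}$ for all $(u,p)\in\Graph N_C$ with $\norm u,\norm p\le n$. If not, there are parameters $\beta^{(k)}\to+\infty$, bounded pairs $(u_k,p_k)\in\Graph N_C$ and pairs $(y_k,b_k)\in\Graph B$ at which the quotient defining $\Gamma_n$ exceeds $2^{-n}$. Since $\ip{b_k}{j(y_k-u_k)}\ge0$,
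\[
2^{-n}(1+\norm{y_k-u_k}^2)+\tfrac12\Delta(y_k+\lambda_n\beta^{(k)}b_k-u_k,\,y_k-u_k)\le\lambda_n\ip{p_k}{j(y_k-u_k)}.
\]
Thus $(y_k)$ and $(\beta^{(k)}b_k)$ are bounded. It follows that $b_k\to0$ and $d_C(y_k)\to0$. Then the upper limit of the right-hand side is at most $0$, a contradiction.
\end{example}

\begin{example}
Let $X$ be a Hilbert space. In \cite[Section 5]{BB} the Fitzpatrick condition is shown to fail, for all parameters, when $B=\partial d_C$ with $C\ne X$, and when $B$ is a nonzero bounded skew linear operator.

For $B=\partial d_C$ we have $\ip{p-\beta_nb}{y-u}\le(\norm p-\beta_n)d_C(y)$. So \eqref{H}(ii) holds as soon as $\beta_n\to+\infty$.

Let $B$ be skew with closed range. Every $p\in\Ran N_C=(\ker B)^\perp$ has the form $B^*v$, and
\[
\Gamma_n(u,p)\le\sup_{y\in X}\Bigl(\lambda_n\ip{v}{By}-\tfrac14\lambda_n^2\beta_n^2\norm{By}^2\Bigr)\le\frac{\norm v^2}{\beta_n^2}.
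\]
So \eqref{H}(ii) holds when $\sum_n\beta_n^{-2}<+\infty$.
\end{example}

The last two examples concern condition (iii). In both we take $X=\RR^2$, $m=1$, $D=0$, $C=\RR\times\{0\}$, $B=N_C$ and $x_0=0$. For the norms used below, $N_C(u)=\{0\}\times\RR$ for $u\in C$. The resolvent of $B$ is therefore $(s,t)\mapsto(s,0)$, and $x_n=(s_n,0)$. Condition \eqref{H}(ii) holds by Remark \ref{rem:hyp}(b). We write $N_+$ for the normal cone operator of $[0,+\infty)\subseteq\RR$.

\begin{example}
With the Euclidean norm, let
\[
A_1(s,t):=(-te^{-s},-e^{-s})+\{0\}\times N_+(t).
\]
For $t\ge0$, the Jacobian of the first summand has positive semidefinite symmetric part, so $A_1$ is maximally monotone. Moreover $M=N_C$, so \eqref{H}(i) holds. The algorithm gives
\[
y_{n,1}=(s_n,\lambda_ne^{-s_n}),\qquad s_n=s_{n-1}+\lambda_n^2e^{-2s_n}.
\]
If $\sum_n\lambda_n^2=+\infty$, then $s_n\to+\infty$ and $\norm{z_n}\to+\infty$. In Hilbert spaces, the conclusion of Theorem \ref{thm:main} can thus fail for every step size sequence with $\sum_n\rho(\lambda_n)=+\infty$.
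\end{example}

\begin{example}
Let $1<r<\infty$, $q:=\min\{r,2\}$ and $\kappa>q$. We use the norm
\[
\norm{(s,t)}:=\begin{cases}(|s|^r+|t|^r)^{1/r},&r\le2,\\ (|s+t|^r+|s-t|^r)^{1/r},&r>2.\end{cases}
\]
In both cases $X$ is isometric to two-dimensional $\ell^r$. For $h=(h_1,h_2)$ write $jh=(j_1,j_2)$. Then $j_i$ has the sign of $h_i$, and
\begin{equation}\label{eq:ratio}
|j_2/j_1|\ge c_r|h_2/h_1|^{q-1}\quad\text{for }h_1\ne0,\qquad c_r:=\min\{1,1/(r-1)\}.
\end{equation}
For $r\le2$ this is an equality. Let $r>2$. If $|h_2/h_1|=\tanh\vartheta$, then $|j_2/j_1|=\tanh((r-1)\vartheta)\ge\tanh\vartheta$. If $|h_1/h_2|=\tanh\vartheta$, then $|j_1/j_2|=\tanh((r-1)\vartheta)\le(r-1)\tanh\vartheta$. The case $|h_1|=|h_2|$ follows by continuity.

Define $K>0$ by $c_rK(\kappa-q)=(\kappa-1)^q$, and put, for $s,t\ge0$,
\[
F(s,t):=(-t^{\kappa-1}e^{-s},\,-1+Kt^{\kappa-q}),\qquad A_1(s,t):=F(s,t)+N_+(s)\times N_+(t).
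\]
For $s,t>0$, $h_1\ne0$ and $\nu:=(\kappa-1)|h_2|/(t|h_1|)$, \eqref{eq:ratio} and $e^{-s}\le1$ give
\[
\ip{F'(s,t)h}{jh}\ge t^{\kappa-1}e^{-s}|h_1j_1|\,(1-\nu+\nu^q)\ge0 .
\]
By integration along segments and continuity, $F$ is accretive on $[0,+\infty)^2$. By the sign property of $j$, so is $A_1$. The operator $\mathrm{Id}+A_1$ is surjective: one solves a scalar monotone inclusion for $t$ and then one for $s$. The sum $M$ has domain $[0,+\infty)\times\{0\}$, and $M(s,0)=N_+(s)\times\RR$. Thus \eqref{H}(i) holds.

The algorithm gives $y_{n,1}=(s_n,t_n)$ with
\[
t_n=\lambda_n(1-Kt_n^{\kappa-q}),\qquad s_n=s_{n-1}+\lambda_nt_n^{\kappa-1}e^{-s_n}.
\]
Here $t_n\ge\min\{\lambda_n/2,(2K)^{-1/(\kappa-q)}\}$. Hence $\sum_n\lambda_n^\kappa=+\infty$ implies $s_n\to+\infty$ and $\norm{z_n}\to+\infty$.

So the exponent in the sufficient condition $\sum_n\lambda_n^{\min\{r,2\}}<+\infty$ cannot be increased. For $\lambda_n=n^{-\alpha}$, Theorem \ref{thm:main} applies when $1/q<\alpha\le1$, and its conclusion can fail when $0<\alpha<1/q$. The endpoint $\alpha=1/q$ is not settled here for $r\ne2$. For $r<2$, the Hilbert space condition $(\lambda_n)\in\ell^2\setminus\ell^1$ is not sufficient.
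\end{example}

\end{document}
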